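\documentclass[11pt,titlepage]{article}
\usepackage{amsmath,amssymb}

\title{\huge Alphabet-Free Bounds for Multivalued Shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}{\medskip
\noindent{\scshape Proof:}}{\hfill $\Box$\medskip\par}
\newcommand{\forb}{\mathsf{forb}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\maketitle
\begin{abstract}
We sharpen the multivalued shattering theorem of F\"uredi and Sali to an
estimate that is uniform in all parameters, including the size of the alphabet.

Let $\forb(n,\vec{s})$ be the largest size of a $k$-ary code of length $n$ in
which, for each pair of symbols $i<j$, no $s_{i,j}$ coordinates carry all the
words over $\{i,j\}$. Put $p=\sum(s_{i,j}-1)$ and assume $p\ge1$. F\"uredi and
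Sali showed that $\forb(n,\vec{s})=\Theta(n^p)$, with leading constants that
differ by the factor $\binom{k}{2}^p$ when the $s_{i,j}$ are equal. We prove that
$$\left(\frac{n}{p}\right)^p\le\forb(n,\vec{s})\le\left(\frac{4en}{p}\right)^p$$
for every $k$, every $\vec{s}$ and every $n\ge2p$. For fixed $\vec{s}$ we obtain
$\forb(n,\vec{s})=\lambda n^p+O(n^{p-1}\log n)$, with a min-max formula for
$\lambda$. The product construction gives the correct $\lambda$ if and only if the
pairs with $s_{i,j}>1$ form a triangle-free graph. If $k\ge3$ and the $s_{i,j}$ are
equal, it falls short by a factor $2^{\Theta(p)}$.

A closed form for $\lambda$ in the presence of a triangle remains open.
\end{abstract}

\section{Introduction}
Write $[n]=\{1,\ldots,n\}$ and $(k)=\{0,\ldots,k-1\}$. A \emph{code} of length $n$
is a set $\cC\subseteq(k)^n$, and $\cC\vert_S$ is its projection to the coordinate
set $S\subseteq[n]$. The code $(i,j)$-\emph{shatters} $S$ if
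$\{i,j\}^S\subseteq\cC\vert_S$. For binary codes this is ordinary shattering, and
the extremal problem has a classical answer.

\begin{thm}\label{thm:sauer}
[{\rm Sauer \cite{Sa}, Perles, Shelah \cite{Sh}, Vapnik, Chervonenkis \cite{VC}}]\enskip
The largest code $\cC\subseteq\{0,1\}^n$ that shatters no set of size $d+1$ has
$\sum_{t=0}^d\binom{n}{t}$ words.
\end{thm}
In applications this number is usually replaced by the upper bound $(en/d)^d$,
valid for all $n\ge d\ge1$. Our aim is a multivalued bound of the same form.

Karpovsky and Milman \cite{km} and Steele \cite{st} forbade the full projection
$(k)^S$, which for $k\ge3$ still allows exponentially many words. F\"uredi and Sali
\cite{fs} imposed one restriction for each pair of symbols. Let $k\ge2$ and let
$\vec{s}=(s_{i,j})_{0\le i<j\le k-1}$ be a vector of positive integers. Call $\cC$
\emph{admissible} if for all $i<j$ it $(i,j)$-shatters no set of size $s_{i,j}$, and
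let $\forb(n,\vec{s})$ be the largest size of an admissible code of length $n$. Put
$$d_{i,j}=s_{i,j}-1,\qquad p=\sum_{i<j}d_{i,j}.$$
We assume $p\ge1$ throughout. Let $G$ be the graph on $(k)$ whose edges are the pairs
$g=\{i,j\}$ with $d_g=d_{i,j}>0$, and let $\omega\ge2$ be its clique number. Define
$$\lambda^+=\prod_{g\in E(G)}\frac{1}{d_g!},\qquad
\lambda^-=\prod_{g\in E(G)}\frac{(d_g/p)^{d_g}}{d_g!}.$$

\begin{thm}\label{thm:fs}[{\rm F\"uredi and Sali \cite{fs}}]\enskip
For fixed $k$ and $\vec{s}$, as $n\to\infty$,
$$(\lambda^--o(1))\,n^p\le\forb(n,\vec{s})\le(\lambda^++o(1))\,n^p.$$
\end{thm}
Their upper bound is a sum of multinomial coefficients with leading term
$\lambda^+n^p$. Their lower bound is the product construction of Anstee, Griggs and
Sali \cite{AGS}; we have stated it with the best choice of block lengths. The exponent
is thus known, but the two bounds are far apart: if all $s_{i,j}$ are equal, then
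$\lambda^+/\lambda^-=\binom{k}{2}^p$. This lack of sharpness is named in \cite{fs} as
the principal open problem. Later papers, by Anstee and Lu \cite{al}, Ellis, Liu and
Sali \cite{els}, and Dillon and Sali \cite{ds}, treat other forbidden families. We know
of no earlier improvement of the general bounds $\lambda^-$ and $\lambda^+$.

Our main result shows that the alphabet can be removed from the estimate.

\begin{thm}\label{thm:main}
For every $k$, every $\vec{s}$ and every $n\ge2p$,
\begin{equation}\label{eq:main}
\left(\frac{n}{p}\right)^p\le\forb(n,\vec{s})\le
\left(4\Bigl(1-\frac1\omega\Bigr)^2\,\frac{en}{p}\right)^p .
\end{equation}
\end{thm}
So $\forb(n,\vec{s})^{1/p}=\Theta(n/p)$ with absolute constants. For $k=2$ the upper
bound is exactly the familiar $(en/d)^d$.

Next we replace $\Theta(n^p)$ by an asymptotic formula. A $t$-\emph{cube} of $\cC$ is a
subset $Q=Q_1\times\cdots\times Q_n\subseteq\cC$ in which $t$ of the factors have two
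elements and the others have one. A coordinate $x$ with $|Q_x|=2$ is a
\emph{direction} of $Q$, of \emph{type} $Q_x$. Let $q_t(\cC)$ be the number of
$t$-cubes of $\cC$.

\begin{thm}\label{thm:limit}
For fixed $k$ and $\vec{s}$, as $n\to\infty$,
$$\forb(n,\vec{s})=\lambda n^p+O(n^{p-1}\log n),$$
where
\begin{equation}\label{eq:minmax}
\lambda=\inf_{n\ge p}\frac{\forb(n,\vec{s})}{p!\binom{n}{p}}
=\sup\left\{\frac{q_p(\cC)}{N^p}\colon N\ge1,\ \cC\subseteq(k)^N\hbox{ admissible}\right\}.
\end{equation}
\end{thm}

Finally, we decide when each bound of Theorem~\ref{thm:fs} is tight, and show that a
factor exponential in $p$ has to be added to the binary bound.

\begin{thm}\label{thm:constant}
The constant $\lambda$ has the following properties.
\begin{itemize}
\item[{\rm(a)}] $\lambda=\lambda^-$ if and only if $G$ is triangle-free.
\item[{\rm(b)}] $\lambda=\lambda^+$ if $G$ has one edge, and $\lambda\le\lambda^+/4$ otherwise.
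\item[{\rm(c)}] There is an absolute constant $c>1$ such that
$c^p\le\lambda/\lambda^-\le(4e)^p$ whenever $k\ge3$ and all $d_{i,j}$ are equal.
\item[{\rm(d)}] If all $d_{i,j}$ equal $d$ and $d\to\infty$, then, uniformly in $k\ge3$,
$$\lambda\ge\left(\bigl(\sqrt[3]{3/2}-o(1)\bigr)\frac{e}{p}\right)^p.$$
\end{itemize}
\end{thm}
By (d), the number $4$ in the bound $(4en/p)^p$ cannot be replaced by $1.14$.
For small $p$, or when one $d_{i,j}$ dominates the others, the upper bound of \cite{fs}
can be smaller than (\ref{eq:main}). Part (b) improves its leading term in these cases
too, provided $G$ has at least two edges.

\section{A sum of Vapnik-Chervonenkis type dimensions}
For a nonempty code $\cC$ let $\dim_{i,j}(\cC)$ be the size of the largest set that it
$(i,j)$-shatters. Admissibility means that $\dim_{i,j}(\cC)\le d_{i,j}$ for all $i<j$;
when the vector $\vec{d}=(d_{i,j})$ varies we say $\vec{d}$-\emph{admissible}. These
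dimensions do not increase when we pass to a subcode or a projection, or append a
constant coordinate. A set shattered by a product splits into sets shattered by the
factors, so
\begin{equation}\label{eq:product}
\dim_{i,j}(\cC\times\cC')\le\dim_{i,j}(\cC)+\dim_{i,j}(\cC').
\end{equation}

Call $\dim_\Sigma(\cC)=\sum_{i<j}\dim_{i,j}(\cC)$ the \emph{total dimension} of $\cC$. By
Theorem~\ref{thm:main}, if $\dim_\Sigma(\cC)\le p\le n/2$, then $|\cC|\le(4en/p)^p$, whatever the
alphabet. The bounds known for other multivalued dimensions do not give this.

The Natarajan dimension of $\cC$ is the largest $|S|$ such that $\cC\vert_S$ contains an
$|S|$-cube. Grouping the directions by type shows that it is at most $\dim_\Sigma(\cC)$.
The theorem of Haussler and Long \cite{hl} therefore bounds an admissible code by
$\sum_{t\le p}\binom{n}{t}\binom{k}{2}^t$.

Recently, Hanneke, Meng, Moran and Shaeiri \cite{hmms} proved the sharp bound
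$\sum_{t\le D}\binom{n}{t}(k-1)^t$ for codes of Daniely--Shalev-Shwartz dimension $D$. For
large $n$ a largest admissible code must have $D\ge p$, so this bound is then at least
$(k-1)^p\binom{n}{p}$. In (\ref{eq:main}) the base $k-1$ is replaced by a number smaller than $4$.

The \emph{bi-dimension} of \cite{fs} is $\max_{i<j}\dim_{i,j}(\cC)$. Let
$\mathcal{M}_{\rm bi}(n,d)$ be the largest size of a $k$-ary code of length $n$ and
bi-dimension at most $d$. Here $p=d\binom{k}{2}$, and Theorem~\ref{thm:main} gives
$$\mathcal{M}_{\rm bi}(n,d)^{1/p}=\Theta\left(\frac{n}{k^2d}\right)
\qquad\hbox{for all }k\ge2,\ d\ge1,\ n\ge dk(k-1).$$
The upper bound of Theorem~\ref{thm:fs} gives only $O(n/d)$.

\section{Proofs}
This section contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:limit}.
Theorem~\ref{thm:constant} is proved in Section~\ref{sec:constr}. Write
$f(n)=\forb(n,\vec{s})$, with $f(0)=1$. We use the following density bound for the
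one-inclusion graph.

\begin{thm}\label{thm:hlw}[{\rm Haussler, Littlestone and Warmuth \cite{hlw}}]\enskip
If $\mathcal{B}\subseteq\{0,1\}^m$ shatters no set of size $d+1$, then at most
$d|\mathcal{B}|$ unordered pairs of words of $\mathcal{B}$ differ in exactly one coordinate.
\end{thm}

\paragraph{Averaging proof of Theorem~\ref{thm:main}.}\enskip
The induction in \cite{fs} deletes a coordinate and bounds the loss for each pair of
symbols separately. We bound the total loss relative to $|\cC|$ and average over the
deleted coordinate, as Katona, Nemetz and Simonovits \cite{kns} did for Tur\'an numbers.

\begin{lem}\label{lem:step}
We have
\begin{align}
f(n)&\le\min\Bigl\{\omega,\,1+\frac{2p}{n}\Bigr\}\,f(n-1)&&\hbox{for }n\ge1,\label{eq:small}\\
f(n)&\le\frac{n}{n-p}\,f(n-1)&&\hbox{for }n>p.\label{eq:large}
\end{align}
\end{lem}
\begin{proof}
Let $\cC$ be admissible with $|\cC|=f(n)$, and fix $i<j$. Put two words in the same class
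if they become equal when every $j$ is replaced by $i$. The words of one class take values
in $\{i,j\}$ on a common set $U$ and agree outside $U$. So each class is a copy of a binary
code that shatters no set of size $d_{i,j}+1$. Every $1$-cube of type $\{i,j\}$ lies inside
a class. By Theorem~\ref{thm:hlw} there are at most $d_{i,j}|\cC|$ such cubes, and hence
$$q_1(\cC)\le p|\cC|.$$

Choose a coordinate $x$ that is the direction of at most $p|\cC|/n$ of the $1$-cubes. Let
$\ell_1,\ldots,\ell_m$ be the sizes of the nonempty fibres of the projection that deletes
$x$. Then
$$m\le f(n-1),\qquad\sum_{u=1}^m\ell_u=|\cC|,\qquad
\sum_{u=1}^m\binom{\ell_u}{2}\le\frac{p}{n}|\cC|.$$
The symbols occurring in coordinate $x$ form a clique of $G$, so $|\cC|\le\omega m$. By the
Cauchy--Schwarz inequality,
$$\frac{|\cC|^2}{m}\le\sum_{u=1}^m\ell_u^2\le\Bigl(1+\frac{2p}{n}\Bigr)|\cC|.$$
This proves (\ref{eq:small}). Since $\ell-1\le\binom{\ell}{2}$ for every positive integer
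$\ell$, we also have $|\cC|-m\le p|\cC|/n$, which gives (\ref{eq:large}).
\end{proof}

We apply (\ref{eq:small}) up to length $2p$ and (\ref{eq:large}) afterwards. Both factors are
nonincreasing functions of the length, so the sums of their logarithms are bounded by
integrals. Let $y_0=2p/(\omega-1)\le2p$, and let $F(y)=(y+2p)\ln(y+2p)-y\ln y$. Then
$F'(y)=\ln(1+2p/y)$ and
$$F(2p)=2p\ln(8p),\qquad F(y_0)=y_0\ln\omega+2p\ln\frac{2p\,\omega}{\omega-1}.$$
Therefore
$$\ln f(2p)\le\int_0^{2p}\ln\min\Bigl\{\omega,1+\frac{2p}{y}\Bigr\}\,dy
=y_0\ln\omega+F(2p)-F(y_0)=2p\ln\Bigl(4\Bigl(1-\frac1\omega\Bigr)\Bigr).$$
For $n\ge2p$,
$$\ln\frac{f(n)}{f(2p)}\le\int_{2p}^n\ln\frac{y}{y-p}\,dy
=p\ln\frac{n}{4p}+(n-p)\ln\frac{n}{n-p}\le p\ln\frac{en}{4p}.$$
Adding the two estimates gives the upper bound in (\ref{eq:main}).

The lower bound is the usual product. Put $m=\lfloor n/p\rfloor$. The code
$\{i^tj^{m-t}\colon0\le t\le m\}$, where $i^t$ denotes $t$ copies of $i$, has $m+1\ge n/p$
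words. It has $\dim_{i,j}=1$, and its other dimensions are $0$. Take the product of $d_{i,j}$
such codes for each $i<j$ and append $n-pm$ constant coordinates. The result is admissible
by (\ref{eq:product}). \hfill$\square$

\paragraph{Blow-up proof of Theorem~\ref{thm:limit}.}\enskip
By (\ref{eq:large}), the sequence $f(n)/\binom{n}{p}$ is nonincreasing for $n\ge p$. Thus
$\lambda=\lim f(n)/n^p$ exists, it equals the infimum in (\ref{eq:minmax}), and
\begin{equation}\label{eq:below}
f(n)\ge\lambda\,p!\binom{n}{p}=\lambda n^p-O(n^{p-1}).
\end{equation}
Let $\mu$ be the supremum in (\ref{eq:minmax}). We first show that $\mu\le\lambda$.

Let $\cC\subseteq(k)^N$ be admissible, and replace each coordinate by a block of $M\ge2$
coordinates. For each $p$-cube $Q$ of $\cC$ form all the following words of length $MN$. If
$Q_x=\{i\}$, the block of $x$ is $i^M$. If $Q_x=\{i,j\}$ with $i<j$, it is any of the words
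$i^tj^{M-t}$, $1\le t\le M-1$. Each word determines its cube, so we get
$q_p(\cC)(M-1)^p$ distinct words.

Every word is nondecreasing within each block. Hence a set that is $(i,j)$-shattered by the
new code meets each block at most once. On such a set, a word formed from $Q$ agrees with
some word of $Q\subseteq\cC$ on the corresponding coordinates of $[N]$. So $\cC$
$(i,j)$-shatters a set of the same size, and the new code is admissible. Letting
$M\to\infty$ we obtain
\begin{equation}\label{eq:blowup}
q_p(\cC)\le\lambda N^p.
\end{equation}

For the converse, let $f_t(n)$ be the maximum of $q_t(\cC)$ over admissible codes of length
$n$, so that $f_0=f$. Let $n>t$, let $\cC$ attain $f_t(n)$, and fix a coordinate $x$. Group
the $t$-cubes that do not have $x$ as a direction according to their projection to
$[n]\setminus\{x\}$. There are at most $f_t(n-1)$ groups. The union of two cubes of one
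group is a $(t+1)$-cube with direction $x$, and it determines those two cubes. Since
$\ell\le1+\binom{\ell}{2}$, the number of $t$-cubes without direction $x$ is at most
$f_t(n-1)$ plus the number of $(t+1)$-cubes with direction $x$. Summing over $x$,
$$(n-t)f_t(n)\le nf_t(n-1)+(t+1)f_{t+1}(n).$$
Put $b_t(n)=f_t(n)/\binom{n}{t}$ and divide by
$(n-t)\binom{n}{t}=n\binom{n-1}{t}=(t+1)\binom{n}{t+1}$. This gives
$b_t(n)\le b_t(n-1)+b_{t+1}(n)$, so
\begin{equation}\label{eq:sum}
b_t(n)\le b_t(t)+\sum_{m=t+1}^nb_{t+1}(m).
\end{equation}
By the definition of $\mu$ we have $b_p(n)\le\mu n^p/\binom{n}{p}=p!\,\mu+O(1/n)$. Repeated
use of (\ref{eq:sum}) yields
$$b_{p-u}(n)\le\frac{p!}{u!}\,\mu n^u+O(n^{u-1}\log n)\qquad(u=1,\ldots,p).$$
For $u=p$ this reads $f(n)\le\mu n^p+O(n^{p-1}\log n)$. Thus $\mu=\lambda$, and
(\ref{eq:below}) completes the proof. \hfill$\square$

\section{Beyond the product construction}\label{sec:constr}
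We now let $\vec{d}$ vary, and put
$$\Lambda(\vec{d})=p^p\lambda,\qquad
\rho(\vec{d})=\frac{\lambda}{\lambda^-}=\Lambda(\vec{d})\prod_{g\in E(G)}\frac{d_g!}{d_g^{d_g}},$$
with $\Lambda=\rho=1$ for the zero vector. Suppose that $\vec{d}=\vec{d}_1+\vec{d}_2$, where the
entries of $\vec{d}_u$ sum to $p_u$. Take the product of largest $\vec{d}_u$-admissible codes
of lengths $p_um$, $u=1,2$, and let $m\to\infty$. By (\ref{eq:product}),
\begin{equation}\label{eq:super}
\Lambda(\vec{d}_1+\vec{d}_2)\ge\Lambda(\vec{d}_1)\Lambda(\vec{d}_2).
\end{equation}
If the two vectors have disjoint supports, this is the same as
\begin{equation}\label{eq:superrho}
\rho(\vec{d}_1+\vec{d}_2)\ge\rho(\vec{d}_1)\rho(\vec{d}_2).
\end{equation}
Theorem~\ref{thm:sauer} gives $\rho\ge1$ for a single edge, so $\Lambda\ge\rho\ge1$ for every
$\vec{d}$.

The argument that F\"uredi and Sali \cite{fs} gave when $G$ is a star works for all
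triangle-free graphs.

\begin{prop}\label{prop:free}
If $G$ is triangle-free, then $\lambda=\lambda^-$.
\end{prop}
\begin{proof}
In an admissible code $\cC$, the set of symbols of each nonconstant coordinate is an edge
of $G$. Suppose that the edge $g$ arises from $n_g$ coordinates. Theorem~\ref{thm:sauer} gives
$$|\cC|\le\prod_g\sum_{t\le d_g}\binom{n_g}{t}\le\prod_g\frac{n_g^{d_g}}{d_g!}+O(n^{p-1}).$$
Subject to $\sum n_g\le n$, the last product is largest for $n_g=d_gn/p$, where it equals
$\lambda^-n^p$.
\end{proof}

On a triangle, two product codes can share the same coordinates. In the next two
propositions the alphabet is $\mathbb{Z}_3$.

\begin{prop}\label{prop:two}
Let $k=3$, and suppose that the three numbers $\delta_a=d_{\{a,a+1\}}$, $a\in\mathbb{Z}_3$, are
positive. Then
$$\rho(\vec{d})\ge1+\prod_{a\in\mathbb{Z}_3}\delta_a^{\,\delta_{a-1}-\delta_a}>1.$$
In particular, $\rho(d,d,d)\ge2$ for every $d\ge1$.
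\end{prop}
\begin{proof}
Let $n=pm$ and split $[n]$ into blocks $X_a$ of size $\delta_am$. Let $\bz$ be the word that
equals $a$ on $X_a$. The code $\cC^+$ consists of the words obtained from $\bz$ by changing,
for each $a$, at most $\delta_a$ entries in $X_a$ to $a+1$. The code $\cC^-$ consists of the
words obtained by changing, for each $a$, at most $\delta_{a-1}$ entries in $X_a$ to $a-1$.
Then $\cC^+\cap\cC^-=\{\bz\}$, and as $m\to\infty$,
$$|\cC^+|\sim\prod_a\frac{(\delta_am)^{\delta_a}}{\delta_a!}=\lambda^-n^p,\qquad
|\cC^-|\sim\prod_a\frac{(\delta_am)^{\delta_{a-1}}}{\delta_{a-1}!}.$$
It remains to check that $\cC^+\cup\cC^-$ is admissible. By cyclic symmetry it is enough to
find a missing $0$-$1$ pattern on each set $T$ of size $\delta_0+1\ge2$.

If $T\subseteq X_0$, the all-one pattern is missing. If $T\subseteq X_1$, the all-zero pattern
is missing. Otherwise $T\setminus X_0$ and $T\setminus X_1$ are nonempty sets with union $T$,
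so there are distinct $x\in T\setminus X_0$ and $y\in T\setminus X_1$. Some symbol of $\{0,1\}$
never occurs at $x$ in $\cC^+$, and some symbol of $\{0,1\}$ never occurs at $y$ in $\cC^-$.
Any pattern with these two entries is missing.
\end{proof}

For large $d$, exponentially many product codes can be overlaid. We take them at random and
keep a cube only if its directions of any one type identify the product it came from. This
idea was suggested by cancellative families, where Shearer \cite{she} beat the product
construction and Tolhuizen \cite{tol} used sets that identify a word of a linear code.

\begin{prop}\label{prop:many}
For $k=3$ and $d\to\infty$ we have $\rho(d,d,d)\ge(3/2)^{d-O(\sqrt{d}\log d)}$.
\end{prop}
\begin{proof}
Let $d$ be large, and put
$$N=d^2,\qquad r=\lceil\sqrt{d}\,\rceil,\qquad L=\lfloor(3/2)^dd^{-5r}\rfloor.$$
Choose $\bz^1,\ldots,\bz^L\in\mathbb{Z}_3^N$ independently and uniformly. Say that a word $\bz$
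$a$-\emph{fits} a set $U\subseteq[N]$ if $z_x=a+2$ for at most $r$ coordinates $x\in U$. The
probability $\theta$ that a random word $a$-fits a given $d$-set satisfies
$$\theta\le\binom{d}{r}(2/3)^{d-r}\le d^{2r}(2/3)^d,\qquad\hbox{so}\qquad L\theta\le d^{-3r}.$$
Let $A$ be the event that, for every $a$ and every $d$-set $U$, there are at most $r$ indices
$h$ such that $\bz^h$ $a$-fits $U$. The probability that $A$ fails is at most
$$3N^d(L\theta)^{r+1}\le3d^{2d-3r^2}\le3d^{-d}.$$

Let $h\in[L]$ and let $S=(S_0,S_1,S_2)$ be a triple of disjoint $d$-subsets of $[N]$. Call
$(h,S)$ \emph{good} if, for each $a$, the word $\bz^h$ equals $a$ on $S_a$ and no $\bz^{h'}$
with $h'\ne h$ $a$-fits $S_a$. The probability that $(h,S)$ is good and $A$ holds is at least
$$27^{-d}(1-3L\theta)-3d^{-d}\ge\tfrac12\,27^{-d}.$$
The number of triples $S$ is at least $(N-3d)^{3d}/d!^3\ge e^{-10}N^{3d}/d!^3$. Since
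$\lambda^-=27^{-d}/d!^3$, we may fix the words $\bz^h$ so that $A$ holds and the number of good
pairs is at least
\begin{equation}\label{eq:good}
\tfrac12e^{-10}L\,\lambda^-N^{3d}.
\end{equation}

For a good pair let $Q(h,S)$ be the $3d$-cube of words that take values in $\{a,a+1\}$ on
$S_a$, for each $a$, and agree with $\bz^h$ elsewhere. The cube determines $S$, and $S$
determines $h$, because a word that is $0$ on $S_0$ $0$-fits $S_0$. So these cubes are
distinct. Let $\cC$ be their union. Every $\bc\in Q(h,S)$ satisfies
\begin{equation}\label{eq:shape}
z^h_x\in\{c_x-1,c_x\}\ \hbox{ for all }x,\qquad\{x\colon z^h_x=0,\ c_x=1\}\subseteq S_0.
\end{equation}

We claim that $\cC$ is admissible. By cyclic symmetry it suffices to treat the pair $\{0,1\}$.
Suppose that $\cC$ $(0,1)$-shatters a set $T$ of size $d+1$. Let $I$ be the set of indices $h$
such that $\bz^h$ $0$-fits $T$. These words $0$-fit every $d$-subset of $T$, so $|I|\le r$ by
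$A$. For each $h\in I$ such that $\bz^h$ has an entry $1$ in $T$, mark one coordinate of $T$
where it does. Let $Z$ be the set of marked coordinates; then $|Z|\le r$. As $T$ is shattered,
there are good pairs $(h,S)$ and $(h',S')$ and words
$$\bc\in Q(h,S)\ \hbox{ equal to $1$ on }T,\qquad
\bc'\in Q(h',S')\ \hbox{ equal to $0$ on $Z$ and to $1$ on }T\setminus Z.$$

By (\ref{eq:shape}), the word $\bz^h$ has no entry $2$ in $T$ and at most $d$ entries $0$
there. Hence it has an entry $1$ in $T$.

Again by (\ref{eq:shape}), the word $\bz^{h'}$ has no entry $2$ in $T\setminus Z$, so $h'\in I$.
It has no entry $1$ in $Z$, so by the choice of $Z$ it has no entry $1$ in $T$. It follows that
$h'\ne h$, and that $\bz^{h'}$ is $0$ on $T\setminus Z$. Thus $T\setminus Z\subseteq S'_0$, and
$$|S'_0\setminus T|\le d-(d+1-r)<r.$$
Since $\bz^h$ has no entry $2$ in $T$, it $0$-fits $S'_0$. This contradicts the goodness of
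$(h',S')$ and proves the claim.

Now (\ref{eq:blowup}) and (\ref{eq:good}) give $\rho(d,d,d)\ge\frac12e^{-10}L$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:constant}.}\enskip
A code over three of the $k$ symbols has $\dim_{i,j}=0$ for all pairs not contained in this
triple. So Propositions~\ref{prop:two} and~\ref{prop:many} apply to vectors supported on any
triangle in $(k)$.

(a) If $G$ is triangle-free, use Proposition~\ref{prop:free}. Otherwise split $\vec{d}$ into its
restriction to a triangle and the rest, and use Proposition~\ref{prop:two} and
(\ref{eq:superrho}).

(b) If $G$ has one edge, then $\lambda=\lambda^-=\lambda^+$. Otherwise fix two edges $g_1,g_2$
with entries $\alpha,\beta\ge1$, and let $\vec{d}\,'$ be obtained from $\vec{d}$ by setting all
other entries to zero. By Proposition~\ref{prop:free} its constant is
$$\lambda'=\frac{1}{\alpha!\,\beta!}\Bigl(\frac{\alpha}{\alpha+\beta}\Bigr)^\alpha
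\Bigl(\frac{\beta}{\alpha+\beta}\Bigr)^\beta\le\frac{1}{4\,\alpha!\,\beta!}.$$
Let $\cC\subseteq(k)^N$ be $\vec{d}$-admissible. A $p$-cube of $\cC$ has at most, and therefore
exactly, $d_g$ directions of each type $g$. Put $E'=E(G)\setminus\{g_1,g_2\}$. The disjoint sets
$S_g$ of directions of the types $g\in E'$ can be chosen in at most
$\prod_{g\in E'}N^{d_g}/d_g!$ ways. Given these sets, let $\cC'$ consist of the words
$\mathbf{w}$ on the remaining coordinates with
$$\{\mathbf{w}\}\times\prod_{g\in E'}g^{S_g}\subseteq\cC.$$
If both symbols of some $g\in E'$ occurred in a coordinate $x$ of $\cC'$, then $\cC$ would
shatter $S_g\cup\{x\}$ with these symbols. As $\cC'$ is also contained in a projection of $\cC$,
it is $\vec{d}\,'$-admissible. The $p$-cubes of $\cC$ with the given sets $S_g$ correspond to
distinct $(\alpha+\beta)$-cubes of $\cC'$, and by (\ref{eq:blowup}) there are at most
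$\lambda'N^{\alpha+\beta}$ of these. Hence $q_p(\cC)\le\lambda^+N^p/4$, and (\ref{eq:minmax})
gives $\lambda\le\lambda^+/4$.

(c) Theorem~\ref{thm:main} gives $\rho\le\Lambda\le(4e)^p$. By Propositions~\ref{prop:two}
and~\ref{prop:many} there is an absolute constant $c_0>1$ with $\rho(d,d,d)\ge c_0^d$ for all
$d\ge1$. Take a maximal family of edge-disjoint triangles in the complete graph $G$. By
Mantel's theorem it leaves at most $\lfloor k^2/4\rfloor\le\frac23\binom{k}{2}$ edges uncovered,
so it has at least $\frac19\binom{k}{2}$ members. Now (\ref{eq:superrho}) gives
$\rho\ge c_0^{p/9}$.

(d) For every $k\ge3$ there is an idempotent Latin square on $(k)$; write its entries as
$i\circ j$, so that $i\circ i=i$. The $k(k-1)$ triples $\{i,j,i\circ j\}$, taken over the ordered
pairs $i\ne j$, cover each pair of symbols exactly six times. Put $d'=\lfloor d/6\rfloor$. Then
$\vec{d}$ is the sum of a nonnegative remainder and $k(k-1)$ vectors, each equal to $d'$ on one
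triangle and to zero elsewhere. By Proposition~\ref{prop:many} and Stirling's formula, each
of these vectors has
$$\Lambda\ge\Bigl(\frac{(d')^{d'}}{d'!}\Bigr)^3(3/2)^{d'-o(d')}
=\bigl(e\sqrt[3]{3/2}\,\bigr)^{(1-o(1))3d'}.$$
Since $3d'k(k-1)=(1-o(1))p$, inequality (\ref{eq:super}) gives
$p^p\lambda\ge\bigl(e\sqrt[3]{3/2}\,\bigr)^{(1-o(1))p}$. All error terms depend on $d$ only.
\hfill$\square$

\section{Open problems}
Let $K$ be the least constant such that $\forb(n,\vec{s})\le(Ken/p)^p$ for all $k$, $\vec{s}$ and
$n\ge2p$. Theorems~\ref{thm:main} and~\ref{thm:constant} give
$$\sqrt[3]{3/2}\le K\le4.$$
What is the value of $K$? We have no reason to expect either bound to be sharp.

The two sides of (\ref{eq:minmax}) approximate $\lambda$ from above and from below by finite
searches, so $\lambda$ can in principle be computed to any precision. However, we do not know
its exact value for any $G$ that contains a triangle. In the first case, $k=3$ and
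$\vec{s}=(2,2,2)$, Theorem~\ref{thm:fs} gives $1/27\le\lambda\le1$, and our results narrow this
to $2/27\le\lambda\le1/4$.

It is also open whether the logarithm in the error term of Theorem~\ref{thm:limit} is needed.

\end{document}
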